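# The price of projective equivariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is projectively equivariant if it commutes with a group action up to a scalar, which may depend on the input. Bökman, Flinth and Kahl classified the linear layers with this property and left open what non-linearities can add. We answer this for whole networks and all compact Lie groups. Analytic activations add nothing: the network is always a scalar function times a map that is equivariant up to a character. Norms and eigenvalues do add something, and we determine exactly how much. To each task we attach an integer, its *index*, defined as a greatest common divisor of dimensions of representations. Exactly equivariant networks can approximate the task if and only if the product of the algebraic degrees of their units is allowed to reach the index. Below this threshold their output is orthogonal to the target, whatever their width and depth. At the threshold, one eigenvector layer suffices. As consequences, the standard output layers for rotations have optimal degree, a spinor in dimension $n$ costs exactly $\lfloor (n-1)/2\rfloor$ norms, and no family of non-linearities of bounded degree serves all groups.

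---

Many quantities that one wants to predict are lines rather than vectors. Examples are homogeneous image coordinates, unoriented axes, rotations written as quaternions, and quantum states. For such outputs, the natural symmetry requirement on a network $\Phi$ is
$$\Phi(hx)=\lambda(h,x)\,h\Phi(x)$$
with an unspecified scalar $\lambda(h,x)$.

Bökman, Flinth and Kahl (2023) brought this notion to machine learning. They proved that for a *linear* layer, $\lambda$ is a character of a covering group. For $\mathrm{SO}(3)$, and for permutations acting on tensors of moderate order, this gives no new layers. They concluded that anything new would have to come from a non-linearity that is projectively but not linearly equivariant, and left its construction open. Their broader aim was to find out which projectively equivariant networks can be built and which cannot.

We take up this question without assuming that individual layers are equivariant. We first extend their theorem from linear layers to all analytic networks (Theorem 1.4). Our main result (Theorem 1.9) is an exact formula for the smallest error that projectively equivariant networks of a given algebraic degree can reach on a given task. The same formula holds for models that combine a given number of ordinary networks through an arbitrary selector. The lower bound comes from a divisibility law (Theorem 1.10), by which small non-linearities sometimes cannot replace a large one, however many are used. Section 2 gives the matching architecture, and Section 3 treats spinors.

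All lower bounds concern *exact* equivariance, although it need only hold on an arbitrarily thin invariant open set. Table 1 lists the notation. Appendix A contains background facts and Appendix B the longer proofs.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathrm P(W)$ | Lines in $W$ | $H^0$ | Identity component of $H$ |
| $S=H_x$ | Stabilizer of a principal point $x$ | $V^S$ | Vectors fixed by $S$ |
| $H'$ | The group $H^0S$ | $N$ | Normalizer of $S$ in $H'$ |
| $\mathcal M$ | Quotients of analytic functions $V\to\mathbb F$ | $\mathcal V_\ell$ | Representation of spin $\ell$ |
| $\pi_Y$ | Orthogonal projector onto $Y$ | $\operatorname{adj}$ | Adjugate matrix |

*Table 1: Notation.*

## 1 Projective equivariance beyond linear layers

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $H$ is a compact Lie group. The input space $V\neq0$ is a real representation of $H$. The output space $W$ is a representation over $\mathbb F$ of dimension at least two. Representations are finite-dimensional and carry invariant inner products. The words *analytic* and *polynomial* refer to real coordinates. The data lie in a non-empty open invariant set $X\subseteq V$.

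This setting includes projective representations, since these lift to a finite covering group, which we take as $H$. Inputs known only up to a sign or a phase are included by adding these scalars to $H$.

**Definition 1.1.** A map $\Phi:V\to W$ is *projectively equivariant* if $\Phi(hx)$ and $h\Phi(x)$ are linearly dependent for all $h\in H$ and $x\in X$. Given a continuous character $\varepsilon:H\to\mathbb F\setminus\{0\}$, it is *$\varepsilon$-equivariant* if $\Phi(hx)=\varepsilon(h)h\Phi(x)$ for all $h$ and $x$. A linearly equivariant polynomial map is called a *covariant*.

The output zero is allowed, but will count as the worst possible prediction. Here are two non-linearities of the kind asked for above.

**Example 1.2.** Let $H=\mathrm{SU}(2)$, $V=\mathbb R^3$, $W=\mathbb C^2$ and
$$\sigma(x)=(|x|+x_3,\ x_1+ix_2).$$
This vector lies in the top eigenspace of the Pauli matrix associated with $x$, so $\sigma$ is projectively equivariant. Every linearly equivariant map $V\to W$ is zero, since $-1\in H$ acts trivially on $V$.

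**Example 1.3.** For a Hermitian matrix $Q$ and a fixed vector $a$, put
$$\operatorname{eig}_a(Q)=\operatorname{adj}\big(\lambda_{\max}(Q)I-Q\big)\,a. \tag{1}$$
This is a multiple of the top eigenvector if $\lambda_{\max}$ is simple, and zero otherwise. It is continuous, and projectively equivariant under unitary conjugation. On real traceless symmetric $3\times3$ matrices it gives a map $\mathcal V_2\to\mathbb R^3$. Every linearly $\mathrm{SO}(3)$-equivariant map between these spaces is zero, because each input is fixed by half-turns about three orthogonal axes.

We will see that the square root in the first example and the cubic root in the second are both unavoidable.

### 1.1 Projectively equivariant analytic networks

Networks built from linear layers, products, tanh, GELU and softmax are analytic. For them, the classification of linear layers survives almost unchanged.

**Theorem 1.4.** *Let $\Phi:V\to W$ be analytic and projectively equivariant. Then $\Phi=q\Psi$, where $q:V\to\mathbb F$ is analytic and $\Psi$ is analytic and $\varepsilon$-equivariant for some character $\varepsilon$.*

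*Proof.* Assume $\Phi\ne0$. Convergent power series have unique factorization, so the components of $\Phi$ have a greatest common divisor near each point. It can be chosen real if $\mathbb F=\mathbb R$. Coprimality of germs is an open condition, so these local divisors agree up to invertible functions.

The sheaf of invertible analytic functions on $V$ has trivial first cohomology. This follows from the real analytic Theorem B (Cartan, 1957), the exponential sequence and the contractibility of $V$. Hence $\Phi=q_0\Psi_0$ globally, where the components of $\Psi_0$ are coprime at every point.

By the identity theorem, $h^{-1}\Psi_0(hx)$ and $\Psi_0(x)$ are linearly dependent on all of $H\times V$. Both have coprime components at every point of this analytic manifold. Therefore
$$h^{-1}\Psi_0(hx)=c(h,x)\Psi_0(x)$$
with $c$ analytic and nowhere zero. It follows that $c(gh,x)=c(g,hx)c(h,x)$. In particular, $\varepsilon(h)=c(h,0)$ is a character.

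Write $c(h,x)=\varepsilon(h)e^{\ell(h,x)}$, with $\ell$ analytic and $\ell(h,0)=0$. This logarithm is unique, so $\ell(gh,x)=\ell(g,hx)+\ell(h,x)$. The Haar average $u(x)=\int_H\ell(g,x)\,dg$ is analytic and satisfies $u(x)=u(hx)+\ell(h,x)$. Hence $\Psi=e^u\Psi_0$ is $\varepsilon$-equivariant, and we take $q=q_0e^{-u}$. ∎

### 1.2 General networks

We now admit switching, as in ReLU, and branching, as in norms and eigenvalues.

**Definition 1.5.** A continuous function $\tau:\mathbb R^a\to\mathbb R$ is a *unit of degree $d$* if each value $\tau(y)$ is a root of one of finitely many polynomials $p(y,\cdot)$. These must be monic of degree at most $d$, with real coefficients that are analytic on $\mathbb R^a$. The unit is *spectral* if the polynomials have only real roots for every $y$. It is *algebraic* if their coefficients are polynomials in $y$.

Analytic functions, ReLU, ELU and max-pooling are spectral units of degree one. A Euclidean norm has degree two, and an ordered eigenvalue of a Hermitian $d\times d$ matrix has degree $d$. The last two are both spectral and algebraic.

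**Definition 1.6.** A *network* computes real features $t_j=\tau_j(x,t_1,\dots,t_{j-1})$, $j=1,\dots,m$, some of which are the real coordinates of the output. We allow two kinds.

* **(A)** Every $\tau_j$ is a spectral unit.
* **(B)** Every $\tau_j$ is an algebraic unit, or the exponential or reciprocal of an earlier feature. The last two operations have degree one, and $1/0:=0$.

The *degree* of the network is the product $d_1\cdots d_m$ of the degrees of its units.

Degree-one units are free, so a bound on the degree restricts neither width nor depth. Kind (A) permits arbitrary analytic activations. Kind (B) permits division anywhere. It covers, for instance, normalized edge vectors followed by sigmoid gates, SiLU or softmax. Some separation of the two kinds is necessary: the analytic activation $\sqrt{1+y^2}$ together with division would compute norms for free.

Bökman et al. (2023) end their architecture by combining several outputs with a learned constant selector. We allow the selector to be any function of the input.

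**Definition 1.7.** A measurable map $\Phi:V\to W$ *has $D$ heads* if there are degree-one networks $F_1,\dots,F_D:V\to W$ of kind (A) with $\Phi(x)\in\operatorname{span}\{F_1(x),\dots,F_D(x)\}$ almost everywhere. The $F_j$ need not have any symmetry.

Next we define the number that measures a task. Almost every $x\in V$ is *principal*, meaning that its stabilizer $S$ has the generic conjugacy type. The group $H'=H^0S$ does not depend on the principal point (Lemma A.1), and equals $H$ if $H$ is connected. Let $N$ be the normalizer of $S$ in $H'$. It permutes the characters of $S$ by conjugation.

**Definition 1.8.** Let $x$ be principal, and suppose that $S$ acts on a line in $W$ through a character $\chi$. An $\mathbb F$-representation of $N$ *lies over* $\chi$ if its restriction to $S$ is a direct sum of $N$-conjugates of $\chi$. The *index* is
$$\operatorname{ind}(x,\chi)=\gcd\{\dim_{\mathbb F}Y:\ Y\text{ lies over }\chi\}.$$

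Write $W_\chi$ for the sum of the eigenspaces in $W$ of all $N$-conjugates of $\chi$. It lies over $\chi$, so the index is at most $\dim W$.

A *task* is a measurable map $f:X\to\mathrm P(W)$ with $f(hx)=hf(x)$. The stabilizer of $x$ preserves the line $f(x)$, and hence acts on it through a character. We write $\operatorname{ind}_f(x)$ for its index. For a projectively equivariant $\Phi$, we define $\operatorname{ind}_\Phi(x)$ in the same way wherever $\Phi(x)\neq0$.

Given a probability measure $\mu$ on $X$ with a density, the *risk* of $\Phi$ is
$$\mathcal R(\Phi)=\int_X\sin^2\angle\big(\Phi(x),f(x)\big)\,d\mu(x),$$
where the angle is $\pi/2$ if $\Phi(x)=0$.

**Theorem 1.9.** *For every task $f$, every such $\mu$ and every integer $D\ge1$,*
$$\inf_\Phi\mathcal R(\Phi)=\mu\{x:\operatorname{ind}_f(x)>D\}.$$
*Here $\Phi$ may range over either of the following classes:*

1. *projectively equivariant networks of degree at most $D$, of either kind;*
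2. *projectively equivariant maps with $D$ heads.*

*Moreover, every $\Phi$ in these classes is orthogonal to $f$ at almost every $x$ with $\operatorname{ind}_f(x)>D$.*

For networks, we prove a finer statement.

**Theorem 1.10.** *Let $\Phi$ be a projectively equivariant network whose units have degrees $d_1,\dots,d_m$. For almost every $x\in X$ with $\Phi(x)\ne0$, there are integers $1\le e_j\le d_j$ such that $\operatorname{ind}_\Phi(x)$ divides $e_1\cdots e_m$.*

Both lower bounds rest on the next lemma. Its proof uses Taylor coefficients at the origin, where the whole group acts, to constrain a rank at a generic point.

**Lemma 1.11.** *Let $P=C/b$, where $C:V\to\operatorname{End}(W)$ and $b:V\to\mathbb F$ are analytic. Suppose that $P^2=P$ and $P(hx)=hP(x)h^{-1}$ for $h\in H'$, wherever these expressions are defined. Let $x_0$ be principal with $b(x_0)\neq0$, and let $\chi$ be a character of its stabilizer that occurs in $W$. Then $\operatorname{ind}(x_0,\chi)$ divides*
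$$r=\dim\big(\operatorname{im}P(x_0)\cap W_\chi\big).$$

*Proof.* Restrict $P$ to $V^S$. This subspace contains $x_0$, so $b$ does not vanish identically on it. For $y\in V^S$ with $b(y)\ne0$, the matrix $P(y)$ commutes with $S$ and thus preserves $W_\chi$. The trace of the idempotent $P(y)|_{W_\chi}$ equals $r$ near $x_0$, and therefore identically.

Let $\mathcal O$ be the ring of formal power series at $0\in V^S$, with maximal ideal $\mathfrak m$. By analyticity, $b$ has a non-zero Taylor series in $\mathcal O$. So $P|_{W_\chi}$ is an idempotent of rank $r$ over the fraction field of $\mathcal O$, and
$$M=\{u\in\mathcal O\otimes W_\chi:\ Pu=u\}$$
is a finitely generated module of rank $r$. The group $N$ preserves $V^S$ and $W_\chi$. It acts on $M$ by $(gu)(y)=g\,u(g^{-1}y)$.

Let $M_k$ be the image of $M$ in $(\mathcal O/\mathfrak m^k)\otimes W_\chi$. This is a finite-dimensional representation of $N$. It lies over $\chi$, because $S$ acts trivially on $\mathcal O$. Hence the index divides $\dim M_k$ for every $k$.

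Put $n=\dim V^S$. By the Artin–Rees lemma and the Hilbert–Samuel theorem, $\dim M_k$ is for large $k$ a polynomial of the form $rk^n/n!+O(k^{n-1})$ (Atiyah and Macdonald, 1969, Prop. 11.4; Matsumura, 1986, Thm. 14.8). Its $n$-th finite difference is $r$. Thus $r$ is an integer combination of the numbers $\dim M_k$. ∎

To prove Theorem 1.10, we start from the rank-one projector onto $\Phi(x)$ and remove the units one at a time. Removing the $j$-th unit multiplies the rank by some $e_j\le d_j$, and Lemma 1.11 applies to what remains. The main work is to show that transcendental activations contribute no factor. This is done in Appendix B.2.

*Proof of the lower bound in Theorem 1.9.* It suffices to show that $\operatorname{ind}_\Phi\le D$ almost everywhere on $X\cap\{\Phi\neq0\}$. Indeed, where $\operatorname{ind}_f>D$, the lines $\mathbb F\Phi(x)$ and $f(x)$ then carry different characters of the stabilizer, so they are orthogonal. For networks, the claim follows from Theorem 1.10.

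Let $\Phi$ have $D$ heads, and suppose that $\Phi\neq0$ and $\operatorname{ind}_\Phi>D$ on a set $A_0\subseteq X$ of positive Lebesgue measure. Let $\mathcal M$ be the field of quotients of analytic functions $V\to\mathbb F$. A subspace $E\subseteq\mathcal M\otimes W$ has a fibre $E_x\subseteq W$ for almost every $x$, obtained by evaluating a basis. Taking fibres commutes with intersections almost everywhere.

Consider pairs $(A,E)$ such that $A\subseteq A_0$ has positive measure and $\Phi(x)\in E_x$ almost everywhere on $A$. At every point, each head agrees with one of finitely many analytic maps $V\to W$. So there is a pair with $\dim E\le D$. Choose one with $\dim E$ minimal.

Define $hE$ by $(hE)_x=hE_{h^{-1}x}$. By projective equivariance, $\Phi(x)\in(E\cap hE)_x$ almost everywhere on $A\cap hA$. If this set has positive measure, minimality gives $hE=E$. This happens for all $h$ near the identity, by continuity of the action on $L^1$. It also happens for all $h$ that fix a density point of $A$. Choosing a principal density point, we conclude that $H'$ preserves $E$.

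Let $F$ be a matrix whose columns are an analytic basis of $E$. Lemma 1.11 applies to $P=F(F^*F)^{-1}F^*$ at almost every $x_0\in A$, with $\chi$ the character of $\Phi(x_0)$. We have $1\le r\le D$, since $\Phi(x_0)\in\operatorname{im}P(x_0)\cap W_\chi$. So $\operatorname{ind}_\Phi(x_0)\le D$, a contradiction. ∎

The upper bound is proved in Section 2.

### 1.3 The structure of the index

Index one describes exactly the situations that characters already explain.

**Proposition 1.12.** *We have $\operatorname{ind}(x,\chi)=1$ if and only if $\chi$ extends to a character of $H'$.*

The proof is in Appendix B.1. We now compute the index for three families of groups.

**The rotation group.** Let $H=\mathrm{SU}(2)$ act on $V$ through a non-trivial representation of $\mathrm{SO}(3)$. Trivial summands of $V$ do not affect stabilizers, and we disregard them.

**Corollary 1.13.** *The index is $1$ if $\chi$ is trivial. Otherwise it is given by the following table.*

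| Input $V$ | Stabilizer in $\mathrm{SO}(3)$ | $\mathbb F=\mathbb C$ | $\mathbb F=\mathbb R$ |
|---|---|---|---|
| $\mathcal V_1$ | $\mathrm{SO}(2)$ | 2 | does not occur |
| $\mathcal V_2$ | $\mathbb Z_2^2$ | 3 | 3 |
| any other | trivial | 2 | 4 |

*Proof.* For $\mathcal V_1$, the group $S$ is a circle and $N/S=\mathbb Z_2$ inverts it. A non-trivial character is non-real and has two conjugates. The representation of $N$ that it induces has dimension two.

For $\mathcal V_2$, the group $S$ is the quaternion group. Its three non-trivial characters are conjugate under $N$, and $\mathbb F^3$ lies over them.

Suppose that a rotation $g\ne1$ fixes a principal point. The rotated copies of $V^g$ form a family of dimension at most two and cover an open set, so $V^g$ has codimension at most two. In $\mathcal V_\ell$, this codimension is $2\,\#\{1\le k\le\ell:g^k\neq1\}$. That is at least two for $\ell\ge1$ and at least four for $\ell\ge3$. So we are in one of the first two rows.

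In the last row, therefore, $S=\{\pm1\}$ and $N=\mathrm{SU}(2)$. The irreducible representations over the non-trivial character are those of half-integer spin. Their dimensions are $2,4,6,\dots$ over $\mathbb C$ and $4,8,12,\dots$ over $\mathbb R$. ∎

Examples 1.2 and 1.3 thus have the smallest possible degree. By Theorem 1.10, no number of norms can replace the cubic unit in Example 1.3.

The last row also covers the pinhole camera model with $m\ge3$ points, where $V=(\mathbb R^3)^m$ and $H$ additionally permutes the points and changes their signs. The norms, inner products and determinants of a generic cloud show that $S$ is still $\{\pm1\}$, so $H'=\mathrm{SU}(2)$. All tasks with integer-spin output then have index one. In contrast, a projectively equivariant network of degree one with spinor output vanishes almost everywhere on $X$.

**The permutation group.** For a finite group, $N=S$ and the index is always one. So branching units cannot improve the optimal risk.

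They do matter for the worst-case error. Let $S_n$ act on symmetric $n\times n$ matrices, and let the task be the top eigenline in $\mathbb R^n$. Put $v_\pm=e_1\pm e_2$. The transposition $(12)$ fixes both inputs $v_\pm v_\pm^T$. The values of an $\varepsilon$-equivariant map at these inputs lie in the same eigenspace of $(12)$, while $v_+$ and $v_-$ lie in different ones. By Theorem 1.4, every projectively equivariant analytic network is orthogonal to the target at one of the two inputs. For generic $a$, the map (1) is correct at both. It is therefore a new projectively equivariant non-linearity already on tensors of order two.

**The unitary group.** Let $H=\mathrm U(n)$ act by conjugation on $m$-tuples of Hermitian matrices, and let $W=\mathbb C^n$. A task assigns a quantum state to a list of observables.

For $m=1$, the group $S$ is a maximal torus and $\chi$ has $n$ conjugates. For $m\ge2$, the group $S$ consists of the scalars, $\chi(z)=z$ and $N=H$. If $Y$ lies over $\chi$, its determinant is a character $\det^k$ of $\mathrm U(n)$, and evaluating on scalars gives $\dim Y=nk$. In both cases $W$ lies over $\chi$, so the index is $n$. Theorem 1.10 now gives the following.

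**Corollary 1.14.** *In this setting, let $n$ be prime. A projectively equivariant network whose units all have degree less than $n$ vanishes almost everywhere on $X$. In particular, no family of units of bounded degree is universal for all compact groups.*

The index can be smaller than the dimension of the output. For $n=4$, $m\geq2$ and $W=\Lambda^2\mathbb C^4$, the determinant argument shows that all relevant dimensions are even. The exterior and symmetric squares have dimensions 6 and 10, so the index is two.

## 2 An optimal projectively equivariant architecture

Our architecture has the form
$$\Phi(x)=\operatorname{eig}_a\big(Q(x)\big), \tag{2}$$
where $Q$ is a *linearly* equivariant network with values in the Hermitian operators on $W$. It is exactly projectively equivariant for every such $Q$. No character has to be chosen, and no selector is needed.

Without a bound on the degree, universality is easy. If $f$ is continuous on a compact invariant set, approximate the projector $\pi_{f(x)}$ uniformly by a Hermitian polynomial and average over $H$. The top eigenline of the result is uniformly close to $f$. To reach the optimal degree, however, the rank of $Q$ must be bounded by the index at *every* input.

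**Lemma 2.1.** *Let $x_0$ be principal, and let $w_0\in W$ be a unit vector on which its stabilizer acts through $\chi$. There is an $H'$-covariant $Q_0:V\to\operatorname{End}(W)$ with $Q_0(x_0)=w_0w_0^*$ whose values are all positive semidefinite of rank at most $\operatorname{ind}(x_0,\chi)$.*

The idea is to write the index as a difference of two dimensions, and to realize this difference as the kernel of an equivariant surjection. Details are in Appendix B.1.

*Proof of the upper bound in Theorem 1.9.* We may assume $D\le\dim W$. Fix $\eta>0$. By Lusin's theorem, there is a compact set $Z$ of principal points on which $f$ is continuous and $\operatorname{ind}_f\le D$, with
$$\mu(Z)\ge\mu\{\operatorname{ind}_f\le D\}-\eta.$$
The map $H\times Z\to HZ$ is a quotient map, so $f$ is also continuous on $HZ$. We may thus take $Z$ invariant.

*Local pieces.* For $x_0\in Z$, take $Q_0$ from Lemma 2.1 with $w_0\in f(x_0)$. Let $J$ be a list of real polynomial $H'$-invariants that separates orbits and includes $|x|^2$. Put $c(x)=\delta-|J(x)-J(x_0)|^2$. Since $J$ is proper, the sets $O=\{c>0\}$ shrink to $H'x_0$ as $\delta\to0$. Choose $\delta>0$ so small that:

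* the translates of $O$ by the finitely many cosets of $H'$ are disjoint, which is possible because $H_{x_0}\subseteq H'$;
* on $O\cap Z$, the top eigenvalue of $Q_0$ is simple and its eigenline is within angle $\eta$ of $f$.

Then
$$\widetilde Q(x)=\sum_{h\in H/H'}\operatorname{ReLU}\big(c(h^{-1}x)\big)\,hQ_0(h^{-1}x)h^{-1}$$
is $H$-equivariant. The function $b(x)=\max_h c(h^{-1}x)$ is $H$-invariant, is positive exactly on $HO$, and vanishes only on a null set.

*Gluing.* Finitely many of the sets $\{b_j>0\}$ cover $Z$. Put
$$Q=\sum_j\widetilde Q_j\prod_{i<j}\operatorname{ReLU}(-b_i).$$
At each input, at most one term is non-zero. So $Q$ is a linearly equivariant network of degree one, and is positive semidefinite of rank at most $D$. Almost everywhere on $Z$, its top eigenvalue is simple and its top eigenline is within $\eta$ of $f$. By Fubini's theorem, almost every $a$ makes (2) non-zero at almost all of these points. Hence
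$$\mathcal R(\Phi)\le\mu\{\operatorname{ind}_f>D\}+\eta+\eta^2.$$

*Degree and heads.* At each input, $Q$ agrees with one of finitely many Hermitian polynomial matrices $Q^{(i)}$, each of rank at most $D$ everywhere. So $\lambda_{\max}(Q(x))$ is a root of one of the real-rooted polynomials
$$\det\big(tI-Q^{(i)}(x)\big)\big/t^{\dim W-D}.$$
It is therefore a unit of degree $D$ that is both spectral and algebraic. All other operations in (2) have degree one, so $\Phi$ is a network of degree $D$ of both kinds.

Finally, $\Phi(x)\in\operatorname{im}Q(x)$. For almost all $a_1,\dots,a_D\in W$, the vectors $Q(x)a_j$ span this image at almost every $x$. So $\Phi$ has $D$ heads. ∎

### 2.1 Relation to earlier work

The index has an algebraic ancestor. Merkurjev (1996) proved that the maximal index of a Tits algebra is the greatest common divisor of the dimensions of the representations with a given central character; see also Karpenko and Merkurjev (2008). Equivariant rational maps correspond to points of twisted varieties (Duncan and Reichstein, 2015). Together, these results contain the algebraic core of our divisibility law for complex algebraic maps and central stabilizers. That an equivariant map to a projective line can require an extra square root goes back to Kronecker and Klein (Klein, 1884). What we add is the passage to networks with transcendental activations, switching and arbitrary selectors, for all stabilizers and both fields, together with an architecture that attains the bound.

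Several tools are borrowed. The reduction to $N$ acting on $V^S$ follows Luna and Richardson (1979). Our treatment of exponentials uses the theorem of Ax (1971) and differential algebra in the style of Prelle and Singer (1983). Theorem 1.4 is an elementary real analytic relative of the equivariant Oka principle (Heinzner and Kutzschebauch, 1995).

In machine learning, the constraint that stabilizers put on outputs is known as Curie's principle (Smidt et al., 2021). Pacini et al. (2024) and Aiello (2026) prove rigidity results for linearly equivariant pointwise and piecewise linear maps. Zhou et al. (2019) and Dym et al. (2024) give topological obstructions to continuity. Obstructions of that type can be avoided by discarding a small set of inputs, whereas ours hold almost everywhere. Predicting a quaternion as an eigenvector of a symmetric matrix, as in (2), is due to Horn (1987) and, for networks, to Peretroukhin et al. (2020).

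### 2.2 An application: Estimating rotations

Pose estimation and canonicalization call for a network that maps a point cloud to a rotation $R(x)$ with $R(gx)=gR(x)$.

**Corollary 2.2.** *Let $V=(\mathbb R^3)^m$ with $m\ge2$. A network whose output on $X$ lies in $\mathrm{SO}(3)$ and satisfies $R(gx)=gR(x)$ has degree at least four.*

*Proof.* Let $\pm q\in\mathbb R^4$ be the unit quaternions of $R$. The matrix $qq^T$ is an affine function of $R$. So $\Phi=qq^Ta$ is a network of the same degree. It is projectively equivariant for left multiplication by unit quaternions, and for suitable $a$ it is non-zero on a subset of $X$ of positive measure. Its index is four by Corollary 1.13, and Theorem 1.10 applies. ∎

The Gram–Schmidt layer of Zhou et al. (2019) uses two norms. The layer of Peretroukhin et al. (2020) uses one eigenvalue of a $4\times4$ matrix. Both have degree four, so both are optimal. In particular, no amount of ReLU layers and attention can make one norm do the work of two.

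## 3 Spinor outputs for $\mathrm{SO}(n)$

The Spinor Field Networks of Bökman et al. (2023) receive spinors as part of their input. We now determine the cost of producing a spinor from vectors alone.

Let $n\ge3$, $k=\lfloor(n-1)/2\rfloor$, $H=\mathrm{Spin}(n)$ and $V=(\mathbb R^n)^m$ with $m\ge n-1$. Let $W$ be the complex spin representation for odd $n$, and a half-spin representation for even $n$. In both cases $\dim W=2^k$.

**Theorem 3.1.** *Consider projectively equivariant networks $V\to W$ whose only units of degree greater than one are norms. With fewer than $k$ norms, every such network vanishes almost everywhere on $X$. With $k$ norms, they reach arbitrarily small risk on every task.*

*Proof.* Here $S=\{\pm1\}$ and $N=H$. Consider a representation in which $-1$ acts as $-I$. The elements $e_1e_j\in\mathrm{Spin}(n)$, $2\le j\le n$, act as anticommuting operators with square $-I$. The representation is thus a module over the complex Clifford algebra on $n-1$ generators, whose simple modules have dimension $2^k$. So the index is $2^k$, and Theorem 1.10 gives the first claim.

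For the second, apply Gram–Schmidt to the first $2k$ points, omitting normalization and clearing denominators. This gives pairwise orthogonal covariants $u_1,\dots,u_{2k}$. Clifford multiplication defines commuting Hermitian operators $\Gamma_j=i\,u_{2j-1}u_{2j}$ on $W$. Their eigenvalues are $\pm t_j$, where $t_j=|u_{2j-1}\otimes u_{2j}|$ is a single norm. When all $t_j$ are non-zero, the joint eigenspaces are the weight lines of $W$. Hence
$$Q=\prod_{j=1}^k(t_jI+\Gamma_j)$$
is linearly equivariant, has rank one almost everywhere, and vanishes elsewhere.

The group $S$ acts trivially on $\operatorname{End}(W)$. By Lemma A.2, for almost every $x_0\in X$ there is a covariant $B$ such that $B(x_0)$ maps $\operatorname{im}Q(x_0)$ onto $f(x_0)$. Glue finitely many such $B$ with the invariant gates of Section 2, which have degree one. For almost every $a$, the network $B(x)Q(x)a$ is then the required approximation. ∎

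## 4 Conclusion

Projective equivariance allows more than linear equivariance up to a character, but analytic networks cannot exploit the difference. For the risk, what matters is the algebraic degree of the non-linearities, and the degree required is the index of the task. One eigenvector layer on top of a linearly equivariant network attains it. We have not determined the optimal degree for uniform approximation, where topological obstructions also enter. Non-compact groups, such as the group of homographies, remain open as well.

## A Technical background

We use the principal orbit theorem (Bredon, 1972, Ch. IV) in the following form. The principal points form an open invariant set with null complement, and their stabilizers are conjugate. If $x_0$ is principal with stabilizer $S$, then every $x$ near $x_0$ can be written as
$$x=hy,\qquad h\in H^0\text{ near }1,\quad y\in V^S\text{ near }x_0,\quad H_y=S. \tag{3}$$

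The index is unchanged when a point and a line are both moved by an element of $H$. Nearby $S$-invariant lines carry the same character, since lines with different characters are orthogonal. By (3), the index is therefore locally constant on pairs consisting of a principal point and a line preserved by its stabilizer. In particular, $\operatorname{ind}_f$ is measurable.

**Lemma A.1.** *Every $H^0$-invariant element of $\mathcal M$ is $H'$-invariant. The group $H'$ is normal in $H$ and does not depend on $x_0$.*

*Proof.* For $s\in S$ and $x$ as in (3), we have $sx=(shs^{-1}h^{-1})x\in H^0x$. So an $H^0$-invariant $a\in\mathcal M$ satisfies $a(sx)=a(x)$ near $x_0$, and hence identically.

Conversely, suppose that $g$ fixes all $H^0$-invariant polynomials. These separate $H^0$-orbits, so $gx_0\in H^0x_0$ and $g\in H'$. Thus $H'$ is the kernel of the action of $H$ on these polynomials. ∎

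**Lemma A.2.** *Let a compact group act linearly on $V_1$ and $V_2$. If $w\in V_2$ is fixed by the stabilizer of $v\in V_1$, then some covariant $V_1\to V_2$ maps $v$ to $w$.*

*Proof.* The map $gv\mapsto gw$ is continuous on the orbit of $v$. Approximate it by polynomials and average over the group. This shows that $w$ is a limit of values of covariants at $v$. These values form a linear subspace of $V_2$, which is closed. ∎

## B Omitted proofs

In this appendix, covariants are taken with respect to $H'$. Fix a principal point $x_0$ with stabilizer $S$. A *rational covariant* is a quotient $C/b$, where $C$ is a covariant and $b$ is a real invariant polynomial with $b(x_0)\neq0$. Rational covariants are closed under sums, products, adjoints and composition with covariants. A Hermitian one that is invertible at $x_0$ has a rational covariant as its inverse.

### B.1 Lemma 2.1 and Proposition 1.12

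**Lemma B.1.** *Let $W_1$ be a representation of $H'$, and let $Y\subseteq W_1$ be an $N$-invariant subspace. There is a rational covariant $\Pi_Y$ with values in $\operatorname{End}(W_1)$ such that $\Pi_Y(hy)=h\pi_Yh^{-1}$ for all $h,y$ as in (3).*

*Proof.* By Lemma A.2, there are covariants $V\to V$ whose values at $x_0$ form a basis of $V^S$. Use them as the columns of a matrix $B$, and put $R=B(B^TB)^{-1}B^T$. Covariants map $V^S$ into itself, so $R(y)=\pi_{V^S}$ for $y\in V^S$ near $x_0$.

The pointwise stabilizer of $V^S$ is $S$. Hence the stabilizer of $\pi_{V^S}$ in $H'$ is $N$, which also fixes $\pi_Y$. Lemma A.2 gives a covariant $T:\operatorname{End}(V)\to\operatorname{End}(W_1)$ with $T(\pi_{V^S})=\pi_Y$. Take $\Pi_Y=T\circ R$. ∎

*Proof of Lemma 2.1.* Put $r=\operatorname{ind}(x_0,\chi)$. By Bézout's identity, $r=\dim Y_1-\dim Y_2$ for two representations lying over $\chi$, where $Y_2$ may be zero. Each $Y_i$ embeds in the restriction of a representation $W_i$ of $H'$ (Bröcker and tom Dieck, 1985, Section III.4). Let $\Pi_i=\Pi_{Y_i}$.

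The group $N$ permutes the $S$-eigenspaces of $Y_i$ transitively. So all conjugates of $\chi$ occur in $Y_i$ with one multiplicity $m_i$, and $m_1>m_2$. Hence some $S$-equivariant linear map $W_1\to W_2$ takes $Y_1$ onto $Y_2$. By Lemma A.2, it is the value at $x_0$ of a covariant $T$. Put
$$G=\Pi_2T\Pi_1,\qquad P=\Pi_1-G^*\,(GG^*+I-\Pi_2)^{-1}G.$$
Near $x_0$, the map $G$ takes $\operatorname{im}\Pi_1$ onto $\operatorname{im}\Pi_2$. So $P$ is a rational covariant, and near $x_0$ it is the orthogonal projector onto the $r$-dimensional space $\operatorname{im}\Pi_1\cap\ker G$.

The character $\chi$ occurs in $\operatorname{im}P(x_0)$ with multiplicity $m_1-m_2>0$. Let $v$ be a unit eigenvector for it in this space. The linear map $w_0v^*:W_1\to W$ is $S$-equivariant, so it equals $B(x_0)$ for some covariant $B$.

Let $b$ be a denominator of $P$, scaled so that $b(x_0)=1$. Then
$$Q_0=(bBP)(bBP)^*$$
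is a positive semidefinite covariant with $Q_0(x_0)=w_0w_0^*$. Its minors of order $r+1$ vanish near $x_0$, and hence everywhere. ∎

*Proof of Proposition 1.12.* An extension of $\chi$ to $H'$ restricts to a one-dimensional representation of $N$ over $\chi$, so the index is one.

Conversely, suppose that the index is one. Then $Q_0$ in Lemma 2.1 has rank at most one, so $\Phi=Q_0w_0$ is projectively $H'$-equivariant, with $\Phi(x_0)=w_0$. By Theorem 1.4 for the group $H'$, the vector $w_0$ is a multiple of $\Psi(x_0)$ for an $\varepsilon$-equivariant map $\Psi$. Hence $w_0=\varepsilon(s)sw_0$ for $s\in S$, and $\varepsilon^{-1}$ extends $\chi$. ∎

### B.2 Theorem 1.10

We first fix the branches that the network uses.

**Lemma B.2.** *Almost every point of $V$ is the centre of a ball $U$ on which all features are analytic. On $U$, each spectral or algebraic unit is a root of one fixed polynomial from its list, and the argument of each reciprocal is either identically zero or nowhere zero.*

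*Proof.* We use induction on the number of features. Work on one of countably many balls that cover almost all of $V$ and on which the claim holds for $t_1,\dots,t_{j-1}$. Exponentials cause no difficulty. For a reciprocal, remove the zero set of its argument, unless the argument vanishes identically.

For any other unit, substitute the earlier features into its polynomials. Let $q_1,\dots,q_l$ be their distinct monic irreducible factors over the field of quotients of real analytic functions on the ball. Outside the zero set of a non-zero analytic function, the $q_i$ have analytic coefficients and their product has only simple roots. Near such a point, the continuous root $t_j$ is analytic by the implicit function theorem, and it is a root of a single $q_i$. ∎

The next lemma is where the two kinds of network are treated differently. All fields below consist of quotients of $\mathbb F$-valued analytic functions on $U$. We write $\mathbb F(V)$ for the rational functions.

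**Lemma B.3.** *For $U$ as in Lemma B.2, there are fields $K_0\subseteq\dots\subseteq K_m$ with $t_j\in K_j$, where $K_0=\mathcal M$ for kind (A) and $K_0=\mathbb F(V)$ for kind (B). For each $j$, one of the following holds:*

* *$[K_j:K_{j-1}]\le d_j$;*
* *$K_j=K_{j-1}(e^g)$, where $g\in K_{j-1}$ and $e^g$ is transcendental over $K_{j-1}$.*

*Proof for kind (A).* We need a global form of Weierstrass division. Let $p(y,t)$ be monic of degree $d$ in $t$, with coefficients analytic on $\mathbb R^a$ and only real roots. Let $\phi$ be a real analytic function on $\mathbb R^{a+1}$. Denote by $\rho(y,\cdot)$ the polynomial of degree less than $d$ that interpolates $\phi(y,\cdot)$ at the roots of $p(y,\cdot)$, counted with multiplicity.

We claim that the coefficients of $\rho$ are analytic on all of $\mathbb R^a$. Given $y_0$, choose a compact real interval $I$ with the roots of $p(y_0,\cdot)$ in its interior. The function $\phi$ extends holomorphically to a neighbourhood of $\{y_0\}\times I$. For a thin contour around $I$ and $y$ near $y_0$, Hermite's formula gives
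$$\rho(y,t)=\frac1{2\pi i}\oint\frac{\phi(y,s)}{p(y,s)}\,\frac{p(y,s)-p(y,t)}{s-t}\,ds,$$
which proves the claim.

Put $K_j=\mathcal M(t_1,\dots,t_j)$. Since $\phi=\rho$ wherever $p=0$, induction on $j$ shows that $\phi(x,t_1,\dots,t_j)\in K_j$ for every analytic $\phi$ on $V\times\mathbb R^j$. In particular, the polynomial that defines $t_{j+1}$ has its coefficients in $K_j$. So $[K_{j+1}:K_j]\le d_{j+1}$.

*Proof for kind (B).* We use the following theorem of Ax (1971). If analytic germs $g_1,\dots,g_r$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})\ge r+\operatorname{rank}(\partial g_i/\partial x_l).$$
Let $n=\dim V$. For all but countably many real $c$, independence is preserved when we append $cx_1,\dots,cx_n$ to the list. Applying the theorem and then discarding the $n$ functions $e^{cx_l}$ gives
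$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x,g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})\ge n+r. \tag{4}$$
For real functions, the same bound holds over $\mathbb R$.

Call an exponential unit $t_j=e^{g_j}$ *new* if $g_j$ is not a constant plus a rational linear combination of the arguments of earlier exponentials. Choose an integer $L\geq1$ such that the argument of every other exponential is a constant plus an integer combination of the $g_i/L$ from earlier new units.

Put $K_j=K_{j-1}(e^{g_j/L})$ for new units, and $K_j=K_{j-1}(t_j)$ otherwise. Reciprocals and exponentials that are not new do not enlarge the field. Algebraic units give extensions of degree at most $d_j$. The arguments of new units are independent modulo constants, so (4) forces every new step to be transcendental. ∎

Each element $\xi$ of the Lie algebra of $H$ defines a derivation $\partial_\xi$, namely differentiation along the vector field $x\mapsto\xi x$. These derivations preserve $K_0$. They therefore preserve each $K_j$, since the steps are algebraic or exponential. Let $k_j\subseteq K_j$ be the subfield annihilated by all $\partial_\xi$.

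**Lemma B.4.** *For each $j$, either $[k_j:k_{j-1}]\le d_j$, or $k_j=k_{j-1}(\vartheta)$ with $\vartheta$ transcendental over $k_{j-1}$.*

*Proof.* Elements of $k_j$ that are linearly independent over $k_{j-1}$ remain so over $K_{j-1}$. Otherwise, take a shortest relation, scaled so that one coefficient is $1$. Applying $\partial_\xi$ gives a shorter relation, which must be trivial. So all coefficients lie in $k_{j-1}$, a contradiction. This settles the finite steps.

Now let $K_j=K_{j-1}(\theta)$ with $\theta=e^g$ transcendental. For $\partial=\partial_\xi$ and $c\in K_{j-1}$,
$$\partial(c\theta^l)=(\partial c+lc\,\partial g)\,\theta^l. \tag{5}$$
Write a non-zero element of $k_j$ as $p/q$, where $p,q\in K_{j-1}[\theta]$ are coprime and $q$ is monic of degree $\nu$. From $q\,\partial p=p\,\partial q$ we get $q\mid\partial q$. By (5), this forces $\partial q=\nu(\partial g)q$, and then $\partial p=\nu(\partial g)p$.

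So $\theta^{-\nu}p$ and $\theta^{-\nu}q$ lie in $k_j$. By (5), so does each of their monomials. Thus $k_j$ is generated by the non-zero monomials $c\theta^l$ that it contains. Their exponents form a subgroup of $\mathbb Z$, and those with exponent zero lie in $k_{j-1}$. If the subgroup is trivial, then $k_j=k_{j-1}$. Otherwise, take for $\vartheta$ a monomial with the least positive exponent. ∎

*Proof of Theorem 1.10.* Let $x_0\in X$ be a principal point as in Lemma B.2, with $\Phi(x_0)\neq0$. Let $\chi$ be the character of $S$ on $\Phi(x_0)$. We shrink $U$ as needed, so that in particular $U\subseteq X$ and $\Phi$ has no zeros on $U$. Put
$$P=\Phi\Phi^*/|\Phi|^2,\qquad \Pi=\Pi_{W_\chi}.$$
The entries of $P$ lie in $K_m$. For $x=hy$ as in (3), the vector $\Phi(y)$ is an $S$-eigenvector close to $\Phi(x_0)$, so its character is $\chi$. Hence $\Phi(x)\in hW_\chi$, and $\Pi P=P$ on $U$.

*Step 1: an algebra of covariants.* By Lemma A.2, choose covariants $C_1,\dots,C_s:V\to\operatorname{End}(W)$ whose values at $x_0$ form an $\mathbb F$-basis of $\operatorname{End}(W)^S$. By (3), their values at every $x\in U$ form a basis of $\operatorname{End}(W)^{H_x}$.

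Suppose that an analytic $T:U\to\operatorname{End}(W)$ satisfies $T(hx)=hT(x)h^{-1}$ whenever $h\in H'$ and $x,hx\in U$. Then $T=\sum_ia_iC_i$ for unique functions $a_i$. Uniqueness gives $a_i(hx)=a_i(x)$, so $\partial_\xi a_i=0$. By Cramer's rule, the $a_i$ are $\mathbb F(V)$-linear combinations of the entries of $T$.

Let $\kappa\subseteq k_0$ be the field of rational functions annihilated by all $\partial_\xi$. Applying the previous paragraph to $C_iC_l$, $I$ and $\Pi$ shows that $\mathcal A=\bigoplus_i\kappa C_i$ is a $\kappa$-algebra containing $I$ and $\Pi$. The matrix trace maps $\mathcal A$ to $\kappa$. Applying it to $P$ shows that $P\in\mathcal A\otimes_\kappa k_m$.

*Step 2: descent.* Say that a field $k\supseteq\kappa$ *realizes* a positive integer $r$ if there is an idempotent square matrix $\widehat P$ over $\mathcal A\otimes_\kappa k$ with $\Pi\widehat P=\widehat P$ and total trace $r$. By Step 1, the field $k_m$ realizes $1$. Suppose that $k_j$ realizes $r$, and consider the two cases of Lemma B.4.

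If $k_j=k_{j-1}(\vartheta)$ is transcendental, substitute for $\vartheta$ an element of $k_{j-1}$ at which no denominator in $\widehat P$ vanishes. All three conditions are preserved, so $k_{j-1}$ realizes $r$. Put $e_j=1$.

If $[k_j:k_{j-1}]=e_j\le d_j$, replace each coefficient in $k_j$ by the $e_j\times e_j$ matrix over $k_{j-1}$ that represents multiplication by it. This is an algebra homomorphism. The result is again an idempotent fixed by $\Pi$, and its trace is $\operatorname{Tr}_{k_j/k_{j-1}}(r)=e_jr$.

By induction, $k_0$ realizes $r=e_1\cdots e_m$.

*Step 3: conclusion.* The elements of $k_0$ belong to $\mathcal M$, and by the identity theorem they are annihilated by the $\partial_\xi$ on all of $V$. They are therefore $H^0$-invariant, and $H'$-invariant by Lemma A.1. So the idempotent $\widehat P$ obtained in Step 2 is an $H'$-equivariant matrix over $\mathcal M$, acting on a direct sum $W^l$ of copies of $W$.

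Choose $x_1=hy$ as in (3) at which its denominator does not vanish. Since $\Pi\widehat P=\widehat P$, the image of $\widehat P(x_1)$ is an $r$-dimensional subspace of $(hW_\chi)^l$. Apply Lemma 1.11 to $W^l$ at $x_1$, with the character obtained from $\chi$ by conjugation with $h$. This character has the same index as $\chi$. Hence $\operatorname{ind}_\Phi(x_0)$ divides $e_1\cdots e_m$. ∎
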